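# A SHORT PROOF OF CONSISTENCY FOR ESTIMATION OF THE PRIOR DISTRIBUTION BY BEST APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tortorella and O'Bryan estimate a prior distribution by projecting a density estimate onto an increasing sequence of polytopes in $L^p(\mu)$, $1<p<\infty$. We give a short proof of their main theorem, that the estimates of the prior converge almost surely when the density estimates do so in $L^p(\mu)$. The assumptions are those used in their proof: the prior lies in a tight, closed, convex class, and the kernel is identifiable, is bounded and continuous in the parameter, and satisfies a uniform $L^p$ bound. We use neither the Krein–Milman theorem nor any continuity property of metric projections. We also avoid a compactness lemma of the original proof, which an example shows to be false under its stated hypotheses.

*Key words and phrases.* Mixing distribution, minimum distance, extreme point, complete convergence.

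## 1. Introduction.

Suppose that a parameter $u$ is drawn from an unknown distribution function (*cdf*) $G$, and that an observation is then drawn from a known density $g(\cdot,u)$. The observation has density

$$f_G(x)=KG(x)=\int_{-\infty}^{\infty}g(x,u)\,dG(u). \tag{1.1}$$

To recover $G$ from estimates $f_n$ of $f_G$, Tortorella and O'Bryan [10] fix a class $\mathcal D$ of possible priors and a sequence $\{e_n\}$ dense in the set of extreme points of $K(\mathcal D)$. They define $G_n$ by requiring $KG_n$ to be the convex combination of $e_1,\dots,e_n$ nearest to $f_n$ in $L^p(\mu)$. Their main result [10, Theorem 3.3] says that, under (A0)–(A3) below and for $G\in\mathcal D$, almost sure convergence of $f_n$ to $f_G$ in $L^p(\mu)$ implies almost sure convergence of $G_n$ to $G$. Their Theorem 2.8 is the case $f_n=f_G$.

The original proof passes through five lemmas and three corollaries. It relies on norm compactness of $K(\mathcal D)$, on the Krein–Milman theorem, and on three results of Holmes [6] about metric projections.

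The proof given here has two steps. In §2 we maximize one explicit strictly convex function on $\mathcal D$ and conclude that the polytopes come arbitrarily close to $f_G$. In §3 the triangle inequality and Fatou's lemma identify every limit point of $\{G_n\}$. Locating extreme points with a strictly convex function is a device from the proofs of Choquet's theorem by Hervé [4] and Bonsall [2]. The second step follows the minimum distance arguments of Robbins [9] and of Deely and Kruse [3]. The example in §4, which is not needed for the proof, shows that $K(\mathcal D)$ can fail to be norm compact.

## 2. Approximation of $f_G$ from the extreme points.

Let $(S,\Sigma,\mu)$ be a measure space, let $1<p<\infty$, and put $q=p/(p-1)$. We write $\|\cdot\|_p$ for the norm of the real space $L^p(\mu)$ and $d$ for the distance it defines. A sequence of *cdf*'s converges *completely* if it converges to a *cdf* at each continuity point of the latter. The hypotheses are as follows.

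**(A0)** $\mathcal D$ is a nonempty convex class of *cdf*'s which is tight (equicontinuous at infinity) and closed under complete convergence.

**(A1)** $g:S\times\mathbf R\to\mathbf R$ is jointly measurable, and $g(x,\cdot)$ is bounded and continuous for every $x$.

**(A2)** Two *cdf*'s $H_0,H_1$ with $KH_0=KH_1$ a.e. $[\mu]$ are equal.

**(A3)** There is an $M<\infty$ such that $\int_S\int_{\mathbf R}|g(x,u)|^p\,dH(u)\,\mu(dx)\le M^p$ for all $H\in\mathcal D$.

Conditions (A1)–(A3) are those of [10], except that we need (A2) only for *cdf*'s. Closedness and convexity of $\mathcal D$ are not listed in [10], but they are used in the proofs of Lemmas 2.1 and 2.2 there; see Remark 1 in §3.

Put $\mathcal K=K(\mathcal D)$. This set is convex, and $\|KH\|_p\le M$ for $H\in\mathcal D$ by Jensen's inequality. Besides elementary integration theory we use three textbook facts.

**(a)** (Helly and Helly–Bray [8].) Under (A0), every sequence in $\mathcal D$ has a subsequence converging completely to a member of $\mathcal D$. Under (A1), if $H_k\to H$ completely, then $KH_k(x)\to KH(x)$ for every $x$.

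**(b)** (Separation.) If $C\subset L^p(\mu)$ is nonempty, closed and convex, and $h\in L^p(\mu)\setminus C$, then some $\phi\in L^q(\mu)$ satisfies $\int\phi h\,d\mu>\sup_{c\in C}\int\phi c\,d\mu$.

**(c)** (Strict convexity of the norm.) A convex subset of $L^p(\mu)$ contains at most one point nearest to a given function.

**LEMMA 2.1.** *Assume* (A0)–(A3). *For each $\phi\in L^q(\mu)$ there is an extreme point $e$ of $\mathcal K$ such that*

$$\int\phi h\,d\mu\le 1+\int\phi e\,d\mu\qquad\text{for all }h\in\mathcal K.$$

**Proof.** Let $\gamma$ be the $N(0,1)$ law, and define on $\mathcal D$

$$\Phi(H)=\int_S\phi\,KH\,d\mu+\int_{\mathbf R}H(u)^2\,\gamma(du).$$

We first check that $\Phi$ is continuous. Let $H_k\to H$ completely in $\mathcal D$. The second integral converges by bounded convergence. For the first, put $h_k=KH_k-KH$ and $A_k=\{|\phi h_k|>|\phi|^q\}$. Hölder's inequality on $A_k$ gives

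$$\int|\phi h_k|\,d\mu\le\int\min\{|\phi h_k|,|\phi|^q\}\,d\mu+2M\Big(\int_{A_k}|\phi|^q\,d\mu\Big)^{1/q}. \tag{2.1}$$

By (a), $h_k\to0$ pointwise, so each $x$ lies in only finitely many $A_k$. Both terms on the right therefore tend to zero by dominated convergence, with majorant $|\phi|^q$.

It follows from (a) that $\Phi$ attains its maximum at some $E\in\mathcal D$. Put $e=KE$. For every $H\in\mathcal D$,

$$\int\phi\,KH\,d\mu\le\Phi(H)\le\Phi(E)\le1+\int\phi e\,d\mu.$$

To see that $e$ is extreme, suppose $e=tKH_0+(1-t)KH_1$ with $H_0,H_1\in\mathcal D$ and $0<t<1$. Then $E=tH_0+(1-t)H_1$ by (A2), and so

$$0\ge t\Phi(H_0)+(1-t)\Phi(H_1)-\Phi(E)=t(1-t)\int(H_0-H_1)^2\,d\gamma. \tag{2.2}$$

Thus the *cdf*'s $H_0$ and $H_1$ agree almost everywhere, and hence are equal. ∎

In particular $\mathcal K$ has extreme points. As in [10], let $\{e_n\}$ be any sequence of extreme points which is norm dense in $\operatorname{ext}(\mathcal K)$, and put $S_n=\operatorname{co}\{e_1,\dots,e_n\}\subset\mathcal K$.

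**COROLLARY 2.2.** *Under* (A0)–(A3), *the union of the $S_n$ is dense in $\mathcal K$.*

**Proof.** The closure $C$ of the union is convex and contains $\operatorname{ext}(\mathcal K)$. If there were an $h\in\mathcal K\setminus C$, a large multiple of the function $\phi$ in (b) would satisfy $\int\phi h\,d\mu>1+\sup_{c\in C}\int\phi c\,d\mu$, contrary to the lemma. ∎

## 3. Estimation of $G$, with $f$ known or unknown.

Since $S_n$ is compact and convex, each $f\in L^p(\mu)$ has exactly one nearest point $P_n(f)$ in $S_n$. By (A2) this point is the image of exactly one member of $\mathcal D$, denoted by $K^{-1}P_n(f)$.

**THEOREM 3.1.** *Assume* (A0)–(A3), *let $\{f_n\}\subset L^p(\mu)$, and put $G_n=K^{-1}P_n(f_n)$.*

(i) *If $f_n\to f$ in $L^p(\mu)$, then $\|f-KH\|_p$ has a unique minimizer $G^*$ over $H\in\mathcal D$, and $G_n\to G^*$ completely.*

(ii) *If $G\in\mathcal D$ and the $f_n$ are estimates converging to $f_G$ in $L^p(\mu)$ almost surely, then $G_n\to G$ completely with probability* 1.

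**Proof.** By the triangle inequality and Corollary 2.2,

$$\|f-KG_n\|_p\le\|f-f_n\|_p+d(f_n,S_n)\le2\|f-f_n\|_p+d(f,S_n)\longrightarrow d(f,\mathcal K).$$

By (a), every subsequence of $\{G_n\}$ has a further subsequence converging completely to some $H\in\mathcal D$, and along it $KG_n\to KH$ pointwise. Fatou's lemma gives $\|f-KH\|_p\le d(f,\mathcal K)$, so $H$ is a minimizer. By (c) and (A2) there is only one minimizer, and (i) follows.

If $f=f_G$ with $G\in\mathcal D$, the minimizer is $G$. Applying (i) at each sample point where $f_n\to f_G$ gives (ii). ∎

Part (ii) is Theorem 3.3 of [10], and with $f_n=f_G$ it is Theorem 2.8. Part (i) also covers the statement following that theorem about priors outside $\mathcal D$.

**REMARKS.** 1. Closedness of $\mathcal D$ cannot be dropped. The class of laws $(1-t)\delta_0+t\delta_1$, $0\le t<1$, has $\delta_0$ as its only extreme point, so every $G_n$ would be the *cdf* of $\delta_0$.

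Convexity, on the other hand, is not needed for (ii). Without it the arguments of §2 still give $d(f_G,S_n)\to0$. The $G_n$ lie in the tight class $\operatorname{co}(\mathcal D)$. As above, each subsequential limit is a *cdf* $H$ with $KH=f_G$ a.e., and so equals $G$.

2. A sequence $\{e_n\}$ exists even if $L^p(\mu)$ is not separable. Take a countable set $\mathcal D_0$ dense in $\mathcal D$ for complete convergence. By the continuity established in (2.1), any $\phi\in L^q(\mu)$ which annihilates $K(\mathcal D_0)$ annihilates $\mathcal K$. By (b), $\mathcal K$ lies in the closed span of $K(\mathcal D_0)$, which is separable.

3. The version for convergence in measure [10, Corollary 3.4] follows by truncation, as it does there. Suppose that $B(x)=\sup_{H\in\mathcal D}(\int|g(x,u)|^p\,dH(u))^{1/p}$ belongs to $L^p(\mu)$, that $G\in\mathcal D$, and that $f_n\to f_G$ in measure almost surely. Let $\hat f_n$ be $f_n$ truncated to $[-B,B]$. Since $|f_G|\le B$, we have $|\hat f_n-f_G|\le\min\{|f_n-f_G|,2B\}$. Hence $\hat f_n\to f_G$ in $L^p(\mu)$ almost surely, and (ii) applies to $\hat f_n$. (The truncation level printed in [10] is $B^p$, which need not majorize $f_G$.)

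## 4. Example.

Lemma 2.2 of [10] asserts that $\mathcal K$ is compact in $L^p(\mu)$. Its proof applies dominated convergence with a majorant which depends on the index of the sequence. This can be corrected when the function $B$ of Remark 3 is in $L^p(\mu)$. Under (A0)–(A3) alone the assertion is false.

Let $\mu$ be Lebesgue measure on $S=\mathbf R$, and let $\mathcal D$ consist of the *cdf*'s of all laws on $[-1,1]$. Let $\nu$ be the $N(0,1)$ density, and let $\tau$ be a continuous probability density vanishing outside $[1,2]$. Put $k(x,0)=0$ and

$$k(x,u)=|u|^{-1/p}\,\tau(x/|u|)\quad(u\ne0),\qquad g(x,u)=\frac{\nu(x-u)+k(x,u)}{1+|u|^{1/q}}.$$

Each $g(\cdot,u)$ is a probability density.

**PROPOSITION 4.1.** *For this choice of $\mathcal D$ and $g$, conditions* (A0)–(A3) *hold, but $\mathcal K$ is not compact in $L^p(\mu)$.*

**Proof.** Condition (A0) is clear. For fixed $x$ the function $k(x,\cdot)$ is continuous and vanishes unless $0<x/2\le|u|\le x$, which gives (A1). For $u\neq0$ we have $\|k(\cdot,u)\|_p=\|\tau\|_p$. Hence $\|g(\cdot,u)\|_p\le\|\nu\|_p+\|\tau\|_p$ for all $u$, and (A3) follows from Tonelli's theorem. For $x<0$,

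$$KH(x)=\nu(x)\int e^{xu}\,\frac{e^{-u^2/2}}{1+|u|^{1/q}}\,dH(u).$$

If the two-sided Laplace transform of a positive measure is finite on an open interval, then it is continuous there and its values there determine the measure. This gives (A2), even in the form for nondecreasing functions stated in [10].

The functions $g(\cdot,1/n)$ belong to $\mathcal K$ and tend to $\nu$ pointwise, while $\|g(\cdot,1/n)-\nu\|_p\to\|\tau\|_p>0$. So no subsequence converges in norm. ∎

## 5. Concluding remarks.

Two things make the proof short. First, the theorem requires only that the *distances* $\|f-KG_n\|_p$ converge to $d(f,\mathcal K)$, so the stability theory of metric projections can be omitted. Second, the one extremal problem needed for Corollary 2.2 is posed on $\mathcal D$, where Helly's theorem supplies compactness and $\int H^2\,d\gamma$ supplies strict convexity.

We know of no proof of the theorem later than that of [10]. That proof could be repaired by applying the Krein–Milman theorem in the weak topology and then Mazur's theorem. The repair would still require the continuity shown in (2.1) and the separation theorem. Here the further work done by the Krein–Milman theorem is replaced by the identity (2.2).

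The individual ingredients are classical. Inequality (2.1) reproves the known fact that an $L^p$-bounded, pointwise convergent sequence converges weakly; see [5, (13.44)] and [7]. Lemma 2.1 and Corollary 2.2 prove directly the instance of the Krein–Milman theorem that is needed, using the device of [2] and [4]. Bachir [1] also obtains extreme points of metrizable compact sets by perturbing the function to be maximized, through a Baire category variational principle. The contribution of this note is to reduce the theorem of [10] to these elementary steps and, in doing so, to close the gap exhibited in §4.
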